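# Common Gusts Remove All Deadlocks of a Semi-Cooperative Unicycle Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies identical unicycles in a wind that consists of a known constant mean and a white noise shared by all agents. Such a wind cancels from every inter-agent distance. We ask whether it can nevertheless resolve deadlocks. We use a smooth variant of the protocol of Garg, Han and Panagou, with exact measurements, a nonzero mean wind slower than the cruise speed, and goals farther apart than the interaction range. Without noise, this protocol can trap three agents in an exponentially stable deadlock. With any nondegenerate common noise, any number of agents, from every safe initial state, never collide and almost surely come arbitrarily close to their goals simultaneously. If the noise is below a threshold that is independent of the number of agents and of the goals, then almost surely all conflicts end in finite time and the relative positions converge exponentially to those of the goals.

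## I. Introduction

Reactive coordination protocols combine attraction to a goal with repulsion from nearby agents [1], [2]. They need only local information, and their safety is usually easy to prove. Convergence is harder, since agents may block each other (deadlock) or keep moving without arriving (livelock). In [3], the deadlocks of barrier-based controllers are characterized, and a switching strategy resolves them for two and three robots. In [4], the goal of a blocked robot is changed temporarily, a heuristic that does not exclude livelock.

Another remedy is *randomness*. In [5], random perturbations are added intermittently to a multi-robot gradient flow so that it leaves local minima. In [6], global convergence in non-convex domains is obtained with a noise that is uniformly elliptic away from the goal. For $N$ planar agents, ellipticity requires $2N$ independent noise sources.

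The *wind* considered in [7] is very different. It is one planar Gaussian white noise, added to the velocities of all agents. It cannot directly change any relative position, and this cancellation underlies the safety analysis in [7]. It leaves a natural question open: does such a wind merely displace a deadlocked group, or can it untangle the group?

Two lines of work are related. In [8], [9], common noise is shown to synchronize copies of a system, but these copies do not interact. In ensemble control, one input steers many robots by exploiting differences in their parameters [10] or contact with walls [11]. In our setting the agents are identical, there are no walls, and the agents obstruct each other.

In contrast to these results, we prove global convergence of an interacting team using only two noise sources, neither of which acts on its shape. We keep the saturated attraction, the wind feed-forward and the heading law of [7], with a singularity removed, and we use smooth conflict terms. We assume identical agents, exact measurements, a constant nonzero mean wind below the cruise speed, and goals farther apart than the interaction range. For every team size and every safe initial state, the contributions are:

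1. A suitable gust history steers the whole team arbitrarily close to its goal state (Theorem 2).
2. Under any nondegenerate Brownian gusts, the team almost surely returns infinitely often to every neighborhood of that state (Theorem 3).
3. Under sufficiently weak nondegenerate gusts, the team almost surely locks into the goal formation. The noise threshold and the exponential rate depend only on the single-agent controller and the mean wind (Theorem 4).

All three conclusions rest on the gusts: without them, the same protocol can have a stable deadlock (Theorem 5). Combining recurrence, reachability and local contraction is a known scheme [6], [8], [9]. The main new step is reachability. It must also handle agents that are already synchronized, which the wind alone can never tell apart.

The paper is organized as follows. Section II gives the model. Section III presents the protocol and analyzes safety, steering and convergence. Section IV gives the deadlock example, and Section V concludes.

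## II. Modeling and Problem Statement

Consider $N\ge2$ agents with positions $r_i\in\mathbb R^2$, headings $\theta_i\in\mathbb R$, and dynamics

$$
dr_i=(u_i\eta_i+\bar w)\,dt+\Sigma\,dB,\qquad d\theta_i=\omega_i\,dt. \tag{1}
$$

Here $\eta_i=\eta(\theta_i)=(\cos\theta_i,\sin\theta_i)$, and $B$ is one standard planar Brownian motion. The matrix $\Sigma\in\mathbb R^{2\times2}$ is constant, and $\sigma=\|\Sigma\|$. The mean wind is $\bar w=(-w,0)$ with $w>0$, so heading $0$ points upwind. We call $\Sigma B$ the *gust path*.

Let $d_{ij}=|r_i-r_j|$ and fix $0<d_m<d_c$. A state is *safe* if all $d_{ij}>d_m$. Agents $i,j$ are *in conflict* if $d_{ij}<d_c$. The goals $g_i$ satisfy

$$
|g_i-g_j|>d_c\qquad(i\ne j). \tag{2}
$$

We write $e_i=r_i-g_i$ for the errors and $q=(e,\theta)$ for the joint state. The goal state is $q_*=(0,0)$. Each agent knows its own state exactly, as well as the states and speeds of the agents within distance $d_c$.

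Following [7], an agent without conflicts tracks the air velocity

$$
b(e)=-k(e)\tanh|e|\,\frac e{|e|}-\bar w,\qquad e\in\mathbb R^2. \tag{3}
$$

In [7] the gain is a constant $k_u$, the cruise speed. We assume $k_u>w$. With a constant gain, $b$ then vanishes at a point upwind of the goal, where the heading reference is undefined.

We therefore lower the gain in an upwind sector, which may be arbitrarily thin. Fix $\gamma_0\in(0,\pi/2)$ with $k_u\cos\gamma_0>w$. Let $k:\mathbb R^2\to[k_0,k_u]$, $k_0>0$, be any smooth function such that:

- $k=k_u$ near the origin and wherever $|\arg e|\ge\gamma_0$;
- $k$ depends only on $\arg e$ for large $|e|$;
- $\sup_{t>0}k(t,0)\tanh t<w$.

Then $u^0=|b|$ is bounded away from zero, and $\varphi^0=\arg b\in(-\pi,\pi)$ is smooth. For $e\neq0$, let $b_\infty(e)$, $u_\infty(e)$, $\varphi_\infty(e)$ be the limits of $b(Re)$, $u^0(Re)$, $\varphi^0(Re)$ as $R\to\infty$. These limits are smooth and homogeneous of degree zero. They differ from $b,u^0,\varphi^0$ by terms that decay exponentially with all derivatives. In particular, the derivatives of order $j$ of $b,u^0,\varphi^0$ are $O((1+|e|)^{-j})$.

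Under persistent gusts, agents of bounded speed cannot converge to fixed points. We ask instead whether $r_i-r_j\to g_i-g_j$ from every safe initial state, with the formation hovering about the goals. The answer depends on the feedback. For single integrators with a common linear attraction and a repulsion that depends on relative positions, the gusts drop out of the relative dynamics, and every deadlock survives.

## III. Coordination under Common Gusts: Design and Analysis

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on the fixed data of the problem.

### A. Control design

In [7] the speeds of conflicting agents are defined in terms of each other. We use explicit, smooth conflict terms instead.

Let $\psi\in C^\infty((d_m,\infty))$ vanish on $[d_c,\infty)$, satisfy $\psi''>0$ on $(d_m,d_c)$, and tend to $\infty$ at $d_m$. Define

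$$
\Psi=\sum_{i<j}\psi(d_{ij}),\qquad p_i=-\nabla_{r_i}\Psi=\sum_{j\ne i}|\psi'(d_{ij})|\,\frac{r_i-r_j}{d_{ij}}.
$$

Let $s$ be smooth and nondecreasing, with $s(t)=t$ on $[0,0.8]$ and $s=0.9$ on $[1,\infty)$. With $b_i=b(e_i)$, the reference field of agent $i$ is

$$
F_i=b_i+|b_i|\,s\!\left(\frac{|p_i|}{|b_i|}\right)\frac{p_i}{|p_i|}. \tag{4}
$$

Thus $F_i=b_i+p_i$ when $|p_i|\le0.8|b_i|$, and $|F_i|$ is bounded above and away from zero. Let $\varphi_i$ be the argument of $F_i$ that lies within $\pi/2$ of $\varphi^0(e_i)$.

**Linear velocities.** Let $\beta:\mathbb R\to[0,1]$ be smooth, with $\beta=1$ on $[-k_u,\infty)$ and $\beta=0$ on $(-\infty,-2k_u]$. Set

$$
u_i=\beta(\eta_i\cdot p_i)\,|F_i|. \tag{5}
$$

The rule is semi-cooperative: an agent brakes only if it is heading against the repulsion of its neighbors. We have $0\le u_i\le u_{\max}:=2(w+k_u)$.

**Angular velocities.** With $k_\omega>0$, set

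$$
\omega_i=-k_\omega(\theta_i-\varphi_i)+\sum_j\nabla_{r_j}\varphi_i\cdot(u_j\eta_j+\bar w). \tag{6}
$$

The sum is the feed-forward term $\dot\varphi_i$ of [7], evaluated along the known part of the motion. It involves only agent $i$ and its neighbors.

The angle $\varphi_i$ is a function of $(e_i,p_i)$. Its derivatives of order $j$ in $e_i$ are $O((1+|e_i|)^{-j})$, uniformly in $p_i$. Moreover, $p_i$ is unchanged by a common translation. Itô's formula therefore gives, for the heading error $\alpha_i=\theta_i-\varphi_i$,

$$
d\alpha_i=-k_\omega\alpha_i\,dt+h_i\cdot dB+h_i'\,dt,\qquad |h_i|\le\frac{C\sigma}{1+|e_i|},\quad |h_i'|\le\frac{C\sigma^2}{(1+|e_i|)^2}. \tag{7}
$$

### B. Safety analysis

The closed loop makes sense with $\Sigma B$ replaced by any continuous path $z$ with $z(0)=0$, because $(r_i-z,\theta_i)_i$ then solves an ordinary differential equation.

**Theorem 1.** *For every safe initial state and every continuous gust path, the closed loop (1), (5), (6) has a unique solution, which exists and is safe for all $t\ge0$. On bounded time intervals it depends continuously on the initial state and on the gust path.*

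*Proof.* The vector field is smooth on the set of safe states. The wind cancels from all distances, so

$$
\dot\Psi=-\sum_iu_i\,\eta_i\cdot p_i\le2Nk_uu_{\max},
$$

since $u_i=0$ whenever $\eta_i\cdot p_i\le-2k_u$. On a bounded time interval the distances thus stay bounded away from $d_m$, and the positions stay bounded. The headings then stay bounded by (6). The claims follow from the standard theory of differential equations. ∎

Call a set $G$ of agents *isolated* if none of its members is in conflict with an agent outside $G$. For such a set,

$$
\sum_{i\in G}p_i=0,\qquad \sum_{i<j,\ i,j\in G}|\psi'(d_{ij})|\le C\max_{i\in G}|p_i|. \tag{8}
$$

To see the inequality, take a connected component of the conflict graph and a member $o$ of it. On this component, $\sum_ip_i\cdot(r_i-r_o)=\sum_{i<j}|\psi'(d_{ij})|\,d_{ij}$ and $|r_i-r_o|\le Nd_c$.

The next lemma says that agents with nearly equal desired velocities nearly clear their conflicts in bounded time.

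**Lemma 1.** *For every $\epsilon>0$ there are $\delta,\tau>0$ with the following property. Suppose that on $[t_0,t_1]$ the set $G$ is isolated, and $|\alpha_i|\le\delta$ and $|b_i-b_j|\le\delta$ for $i,j\in G$. Then $|p_i|\le\epsilon$ on $[t_0+\tau,t_1]$ for all $i\in G$.*

*Proof.* Let $\Psi_G$ be the part of $\Psi$ due to pairs in $G$, and let $m=\max_{i\in G}|p_i|$. Fix $o\in G$. The brake acts only when $\eta_i\cdot p_i<0$, so

$$
u_i\,\eta_i\cdot p_i\ge|F_i|\,\eta_i\cdot p_i\ge b_o\cdot p_i+c|p_i|\min(1,|p_i|)-C\delta|p_i|.
$$

Summing and using (8) gives $\dot\Psi_G\le-m\,(c\min(1,m)-C\delta)$.

When $\Psi_G>0$, define $D\in(d_m,d_c)$ by $N^2\psi(D)=\Psi_G$. Some pair has $d_{ij}\le D$, so $m\ge c|\psi'(D)|$ by (8). Fix $D_1<d_c$ such that $\Psi_G\le N^2\psi(D_1)$ implies $m\le\epsilon$. If $\delta$ is small, there is $c_1>0$ with $\dot\Psi_G\le-c_1|\psi'(D)|$ whenever $D\le D_1$. Equivalently, $\dot D\ge c_1/N^2$. Hence $D$ reaches $D_1$ within time $\tau=N^2(d_c-d_m)/c_1$ and cannot fall below it afterwards. ∎

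### C. Steering the team with the wind

Fix a safe initial state. Let $\mathcal R$ be the closure, within the safe states, of the set of states attainable with continuous gust paths. Our aim is to show that $q_*\in\mathcal R$.

We first enlarge the family of available motions, in the manner of [12]. By Theorem 1, evolution under any gust path preserves $\mathcal R$. Very fast gusts show that common translations of all agents preserve $\mathcal R$.

Let $f^Z$ be the gust-free closed-loop field evaluated after translating all agents by $Z\in\mathbb R^2$. Its forward flow preserves $\mathcal R$. By continuous dependence, so does the forward flow of

$$
f_\infty^n=\lim_{R\to\infty}f^{Rn},\qquad |n|=1.
$$

This field is the closed loop with every $b_i$ replaced by the constant $b_\infty(n)$. Theorem 1 and Lemma 1 apply to it with the same proofs, and $\dot\alpha_i=-k_\omega\alpha_i$ along it. By the Lie–Trotter formula, convex combinations of these fields also preserve $\mathcal R$.

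Consider the directions $n_0=(-1,0)$ and $(\cos\gamma_0,\pm\sin\gamma_0)$. There the pair $(\varphi_\infty,u_\infty)$ equals $(0,w+k_u)$ and $(\mp\vartheta_0,U_0)$, where $U_0<w+k_u$. Since $k_u\cos\gamma_0>w$, we have $\vartheta_0>\pi/2$. Let $\mathcal T$ be the open triangle with these three vertices. For $(\vartheta,U)\in\mathcal T$, the corresponding convex combination of the three fields is called a *holding field*. Without conflicts it reads

$$
\dot e_i=U\eta(\theta_i)+\bar w,\qquad\dot\theta_i=-k_\omega(\theta_i-\vartheta). \tag{9}
$$

A *configuration* is a vector of errors $x\in(\mathbb R^2)^N$, with positions $r=g+x$. It is *free* if all $d_{ij}\ge d_c$, and *strictly free* if all $d_{ij}>d_c$. A pair with $d_{ij}=d_c$ is a *contact*. All derivatives of $\psi$ vanish at $d_c$, so at free configurations a holding field agrees with (9) together with its derivatives. Define

$$
\mathcal S=\{x\text{ free}:(x,0)\in\mathcal R\}.
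$$

This set is closed and invariant under common translations.

A *cluster* of $x$ is a maximal set of agents with equal errors, that is, a part of the team that already has the correct shape. By (2), a contact always joins different clusters. The displacements that move each cluster rigidly form the space

$$
V_x=\{v\in(\mathbb R^2)^N:\ v_i=v_j\text{ whenever }x_i=x_j\}.
$$

We show that the wind generates all of them. The reason is that the airspeed far from the goal satisfies no constant-coefficient homogeneous differential equation.

**Lemma 2.** *If $\Pi$ is a nonzero homogeneous polynomial in two variables, then $\Pi(\nabla)u_\infty\not\equiv0$.*

*Proof.* Write $e=\rho\zeta$ with $\zeta$ on the complex unit circle. For $|\arg\zeta|>\gamma_0$,

$$
u_\infty=\sqrt{(w-k_u\zeta)(w-k_u/\zeta)}.
$$

The radicand has a simple zero at $\zeta_0=k_u/w$. Consider the class of functions $\rho^aH(\zeta)$ with $a\in\mathbb Z$, where $H$ continues analytically to a punctured neighborhood of $\zeta_0$ as $(\zeta-\zeta_0)^\kappa\tilde H(\zeta)$. Here we require $\kappa\in\frac12+\mathbb Z$ and $\tilde H$ holomorphic and nonzero at $\zeta_0$. The class contains $u_\infty$ and does not contain the zero function.

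Up to a constant, $\Pi(\nabla)$ is a product of operators $\mu\partial+\mu'\bar\partial$, where $\partial,\bar\partial$ are the Wirtinger derivatives and $(\mu,\mu')\in\mathbb C^2\setminus\{0\}$. We have

$$
2(\mu\partial+\mu'\bar\partial)(\rho^aH)=\rho^{a-1}\left[(\mu-\mu'\zeta^2)H'+a(\mu/\zeta+\mu'\zeta)H\right].
$$

If $\mu\ne\mu'\zeta_0^2$, the exponent becomes $\kappa-1$, and the leading coefficient is multiplied by $\kappa(\mu-\mu'\zeta_0^2)\ne0$. Otherwise the exponent remains $\kappa$, and the coefficient is multiplied by $2\mu'\zeta_0(a-\kappa)\ne0$. Each factor thus preserves the class. ∎

**Lemma 3.** *Let $x\in\mathcal S$ and $v\in V_x$. There are $\epsilon_l\downarrow0$ and $q^l\in\mathcal R$ with $q^l=(x+\epsilon_lv,0)+o(\epsilon_l)$. If $x$ is strictly free, one may require that agents in the same cluster of $x$ have equal errors and equal headings in $q^l$.*

*Proof.* For $|\vartheta|<\vartheta_0$, let $q_\vartheta$ be the state with errors $x$ and all headings equal to $\vartheta$. A holding flow aimed slightly beyond $\vartheta'$, followed by a translation, carries $q_\vartheta$ to $q_{\vartheta'}$ in finite time. Its differential fixes every vector of the form $(v,0)$. In particular, all $q_\vartheta$ lie in $\mathcal R$.

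Let $K_\vartheta$ be the closed cone of all limits of $(q^l-q_\vartheta)/\epsilon_l$ with $q^l\in\mathcal R$ and $\epsilon_l\downarrow0$. Differentials of smooth maps preserving $\mathcal R$ send such cones into each other. Hence $K=\{v:(v,0)\in K_\vartheta\}$ does not depend on $\vartheta$. We must show that $V_x\subset K$.

Following $f^Z$ for time $t\epsilon_l$ shows that $K_\vartheta+tf^Z(q_\vartheta)\subset K_\vartheta$ for $t\ge0$. Common translation vectors may be added in the same way. With $\eta=\eta(\vartheta)$, the $i$th component of $f^Z(q_\vartheta)$ is $(u^0(x_i+Z)\eta+\bar w,\ \omega^0(x_i+Z))$, where

$$
\omega^0=k_\omega(\varphi^0-\vartheta)+\nabla\varphi^0\cdot(u^0\eta+\bar w). \tag{10}
$$

Next apply the holding flow with parameters $(\vartheta,U)$ for a long time, and translate back. This map fixes $q_\vartheta$. By (9), its differential tends to the map

$$
(v_i,\phi_i)_i\mapsto\left(v_i+Uk_\omega^{-1}\phi_i\,\eta^\perp,\ 0\right)_i,\qquad\eta^\perp=\eta(\vartheta+\pi/2).
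$$

Therefore $K+t\Delta\subset K$ for all $t\ge0$, where

$$
\Delta_i=u^0(x_i+Z)\,\eta+Uk_\omega^{-1}\omega^0(x_i+Z)\,\eta^\perp,\qquad Z\in\mathbb R^2,\ (\vartheta,U)\in\mathcal T.
$$

Since $0\in K$, the cone $K$ contains the closed convex cone generated by these vectors and the translations.

Suppose that this convex cone is a proper subset of $V_x$. By separation, there are vectors $\xi_P\in\mathbb R^2$, indexed by the clusters and not all zero, such that $\sum_P\xi_P=0$ and

$$
\sum_P\xi_P\cdot\Delta_P\ge0\quad\text{for all }Z\text{ and all }(\vartheta,U)\in\mathcal T. \tag{11}
$$

Let $\ell\ge1$ be the least integer for which the vector-valued polynomial $\Pi(y)=\sum_P(x_P\cdot y)^\ell\xi_P$ is nonzero. It exists by Vandermonde's determinant, since the $x_P$ are distinct.

Put $Z=Rn$ in (11) and expand each function about $Rn$. The terms of order below $\ell$ cancel. The Taylor remainders, and the contribution of the last term of (10), are $O(R^{-\ell-1})$. Multiplying by $\ell!R^\ell$ and letting $R\to\infty$ gives

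$$
A\cdot\eta+U\,A'\cdot\eta^\perp\ge0,\qquad A=(\Pi(\nabla)u_\infty)(n),\quad A'=(\Pi(\nabla)\varphi_\infty)(n).
$$

For $U$ slightly above $U_0$, this holds for $\vartheta$ in an interval longer than $\pi$. A linear form in $\eta$ that is nonnegative on such an arc is zero. Using two values of $U$ gives $A=0$. As $n$ is arbitrary, this contradicts Lemma 2.

If $x$ is strictly free, then near all the trajectories used above the agents are decoupled and obey identical equations. The same proof therefore applies to the closed subset of $\mathcal R$ on which agents in the same cluster of $x$ have equal errors and headings. ∎

The displacement in Lemma 3 may create small conflicts. We now let them clear.

**Lemma 4.** *Let $x\in\mathcal S$, $r=g+x$ and $v\in V_x$. There are $\epsilon_l\downarrow0$ and $x^l\in\mathcal S$ such that*

$$
x^l=x+\epsilon_l(v+\nu)+o(\epsilon_l),\qquad\nu_i=\sum_j\lambda_{ij}(r_i-r_j),
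$$

*where $\lambda_{ij}=\lambda_{ji}\ge0$, and $\lambda_{ij}=0$ unless $\{i,j\}$ is a contact of $x$. If $x$ is strictly free, one may take $x^l\in V_x$.*

*Proof.* Run $f_\infty^{n_0}$ from the state $q^l$ of Lemma 3, and subtract the common drift $b_\infty(n_0)+\bar w$. Write the positions as $r+y(t)$, and put $\epsilon=\epsilon_l$. Since $\varphi_\infty(n_0)=0$ and $p$ vanishes at $x$ with its derivatives, $\alpha(0)=o(\epsilon)$. Hence $\int_0^\infty|\alpha|\,dt=o(\epsilon)$.

While $|y|$ is below a small fixed constant, only contacts of $x$ can be in conflict, and

$$
\dot y=p+O(|\alpha|). \tag{12}
$$

Let $\Lambda_{ij}(t)=\int_0^t|\psi'(d_{ij})|$ and $\Lambda=\sum_{i<j}\Lambda_{ij}$. Write $r_{ij}=r_i-r_j$ and $y_{ij}=y_i-y_j$. For a pair in conflict,

$$
2(r_{ij}+y_{ij})\cdot y_{ij}=d_{ij}^2-d_c^2+|y_{ij}|^2\le|y_{ij}|^2.
$$

Thus $p\cdot y\le C\dot\Lambda|y|^2$, and Gronwall's inequality gives $|y|\le C\epsilon\,e^{C\Lambda}$. Also $p\cdot r\ge c\dot\Lambda$, so pairing (12) with $r$ and integrating gives $\Lambda\le C(|y|+\epsilon)$. For small $\epsilon$, a continuity argument now shows that $|y|$ and $\Lambda$ are $O(\epsilon)$ for all time.

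Consequently $y$ converges, the limit configuration $x^l=x+y(\infty)$ is free, and the headings tend to zero. So $x^l\in\mathcal S$. Moreover,

$$
\int_0^\infty p_i\,dt=\sum_j\Lambda_{ij}(\infty)\,r_{ij}/d_c+O(\epsilon^2).
$$

Pass to a subsequence along which $\Lambda_{ij}(\infty)/(\epsilon d_c)$ converges to $\lambda_{ij}$. If $x$ is strictly free, no conflict occurs, and agents with equal errors and headings keep them equal. ∎

**Lemma 5.** *If $x\in\mathcal S$ is strictly free, then $\mathcal S$ contains the connected component of $x$ in the set of strictly free configurations in $V_x$.*

*Proof.* Let $O$ consist of the points $y$ of this component with $V_y=V_x$. It is obtained by deleting finitely many subspaces of codimension two. Hence it is open, connected and dense in the component. Since $\mathcal S$ is closed, it suffices to show that $\mathcal S\cap O$ is open in $V_x$.

Suppose that $y\in V_x\setminus\mathcal S$ is very close to a point of $\mathcal S\cap O$. A point $y'$ of $\mathcal S\cap V_x$ nearest to $y$ then lies in $O$. Lemma 4 at $y'$, with $v=y-y'$, gives a nearer point of $\mathcal S\cap V_x$. This is a contradiction. ∎

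Lemma 5 does not yet reach the goal, because rigid clusters may be jammed or interlocked. For example, a ring of synchronized agents may surround the goal of an agent that lies outside it. The contact terms in Lemma 4 overcome this.

**Theorem 2.** *Under the assumptions of Section II, for every safe initial state and every neighborhood $\mathcal O$ of $q_*$, some continuous gust path brings the closed loop into $\mathcal O$.*

*Proof.* We show that $0\in\mathcal S$.

*Step 1: $\mathcal S$ is nonempty.* Run $f_\infty^{n_0}$ from the initial state. By Lemma 1, $p\to0$. So for large $t$, in the frame of the common drift, $\dot r_i=p_i+O(e^{-k_\omega t})$.

Order the agents by one coordinate, and consider a gap larger than $d_c$ between consecutive agents. No conflict crosses it, so the repulsion on the two bordering agents cannot widen it. Its derivative is thus at most $Ce^{-k_\omega t}$ almost everywhere. All gaps in both coordinates therefore stay bounded. Up to translations, the trajectory has a limit point. By (8) this point is free, and its headings are zero.

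*Step 2: the clusters can be pulled apart.* Call a partition of the agents *spreadable* if, for every $L$, some $x\in\mathcal S$ has $|x_i-x_j|\ge L$ for all $i,j$ in different blocks. The one-block partition is spreadable. Fix a spreadable partition with the largest number of blocks.

There is $M$ such that, whenever the errors of different blocks of $x\in\mathcal S$ are at least $M$ apart, the errors within each block are at most $M$ apart. Otherwise, take counterexamples with $M\to\infty$, and a subsequence along which every $|x_i-x_j|$ either stays bounded or tends to infinity. This defines a strictly finer spreadable partition.

Choose $x^0\in\mathcal S$ with blocks at least $L\ge2M$ apart. With bars denoting block averages, let $x$ maximize

$$
J(x)=\sum_{\text{blocks }G}\Big(\sum_{i\in G}|r_i-\bar r_G|^2-|\bar x_G-\bar x^0_G|^2\Big)
$$

over the compact set $\{x\in\mathcal S:\max_i|x_i-x_i^0|\le L/4\}$. The positive terms are bounded independently of $L$, and $J(x)\ge J(x^0)\ge0$. Hence $\max_i|x_i-x_i^0|$ is bounded independently of $L$. For large $L$, the point $x$ is thus a local maximizer of $J$ on $\mathcal S$, and each of its contacts and clusters lies within one block.

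Let $V'$ consist of the $v\in V_x$ with zero sum on every block. For $v\in V'$, Lemma 4 and local maximality give

$$
0\ge\tfrac12\,dJ(v+\nu)=r\cdot v+d_c^2\sum_{i<j}\lambda_{ij}.
$$

Adding the inequalities for $v$ and $-v$ shows that $\nu=0$ in both cases. Since the $x^l$ are free, it follows that $(r_i-r_j)\cdot(v_i-v_j)=0$ for every contact. But a contact joins different clusters, so $v_i-v_j$ can be chosen arbitrarily. Hence $x$ has no contacts.

By Lemma 5, $x\pm tv\in\mathcal S$ for small $t$. Since $J(x+tv)+J(x-tv)-2J(x)=2t^2|v|^2$, we conclude that $V'=\{0\}$. Every block is therefore a single cluster. For large $L$, the configuration $x$ is *separated*, meaning that distinct errors differ by more than $d_c+2\max_i|g_i|$.

*Step 3: the clusters can be split.* The configuration space of finitely many disjoint equal discs in the plane is connected. Hence the separated configurations with given clusters form a connected set of strictly free configurations. By Lemma 5, all of them lie in $\mathcal S$ if one does.

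Let $m$ be the largest number of clusters of a separated configuration in $\mathcal S$. If $m=1$, that configuration is a translate of $0$, and we are done. If $m=N$, Lemma 5 shows that $\mathcal S$ contains every strictly free configuration, including $0$.

Suppose that $1<m<N$. Take a cluster $P$ with at least two agents, and another cluster $Q$. Choose a unit vector $n$ for which the numbers $n\cdot g_a$ are distinct. Let $i\in P$ maximize and $j\in Q$ minimize this number. Set

$$
x_P=0,\qquad x_Q=g_i-g_j+tn,
$$

and put the other clusters far from each other and from the line $\mathbb Rn$. This configuration is separated for large $t$ and strictly free for all $t>d_c$. Hence the configuration $x$ with $t=d_c$ lies in $\mathcal S$. Its only contact is $\{i,j\}$.

Apply Lemma 4 with $v=n$ on $P$ and $v=0$ elsewhere. Then $\nu_i=-\lambda n$ and $\nu_j=\lambda n$ for some $\lambda$, and the other components of $\nu$ vanish. Freeness of the $x^l$ forces $\lambda\ge1/2$. So $\mathcal S$ has points arbitrarily near $x$ in which $\{i\}$ is a cluster by itself. If $i$ and $j$ are still in contact, apply Lemma 4 again with $v_i=r_i-r_j$ and all other components zero. We obtain a strictly free $y\in\mathcal S$, arbitrarily near $x$, whose clusters refine those of $x$ and include $\{i\}$.

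Now translate $Q$ very far along $n$. Then undo the small displacement $y-x$ by linear interpolation. Finally, translate agent $i$ along $n$, halfway towards $Q$. By the choice of $i$ and $j$, this path is strictly free, and it lies in $V_y$. It ends at a separated configuration with $m+1$ clusters, which belongs to $\mathcal S$ by Lemma 5. This contradicts the choice of $m$. ∎

### D. Analysis of convergence to the goal formation

We return to Brownian gusts. Let $a=\sum_i|\alpha_i|$ and $\varrho=\max_i|e_i|$. By (7),

$$
\alpha_i(t)=e^{-k_\omega t}\alpha_i(0)+\tilde\alpha_i(t),\qquad\mathbb E|\tilde\alpha_i(t)|\le C, \tag{13}
$$

uniformly in $t$ and in the initial state.

**Lemma 6.** *For each $\epsilon\in(0,1)$ and all sufficiently large $T$ there is $R$ with the following property. From any safe state with $a\le T^2$, with probability at least $1-\epsilon$, every agent with $|e_i(0)|\ge R$ satisfies $|\alpha_i|+|p_i|\le\epsilon$ on $[\epsilon T,T]$.*

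*Proof.* Take $\delta\le\epsilon/2$ and $\tau$ from Lemma 1 for the tolerance $\epsilon/2$. Let $T$ satisfy $\epsilon T/2\ge\tau$ and $T^2e^{-k_\omega\epsilon T/2}\le\delta/2$.

Link two agents if their initial distance is at most $d_c+2u_{\max}T$. Each connected component is isolated on $[0,T]$, and its errors differ by at most a constant $C_T$ on that interval. Consider a component containing an agent with $|e_i(0)|\ge R$. If $R$ is large and $\sup_{t\le T}|\Sigma B_t|\le R/4$, all its members keep $|e_j|\ge R/2$. Their vectors $b_j$ then differ by at most $\delta$.

By (7) and Doob's inequality, applied up to the first time that $|\Sigma B_t|=R/4$, we have $\sup_{t\le T}|\tilde\alpha_j|\to0$ in probability as $R\to\infty$. This is uniform in the initial state. So for large $R$, with probability at least $1-\epsilon$, Lemma 1 applies on $[\epsilon T/2,T]$ to all such components. ∎

**Theorem 3.** *Under the assumptions of Section II, let $\Sigma$ be invertible. From every safe initial state, almost surely, the closed loop visits every neighborhood of $q_*$ at arbitrarily large times.*

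*Proof.* *Step 1: recurrence.* We show that, for suitable $T$ and $R_1$, the function $\varrho+a$ decreases in mean by at least $1$ over time $T$ outside

$$
\mathcal K_0=\{a\le T^2,\ \varrho\le R_1\}.
$$

With $v_{\max}=u_{\max}+w$, we always have

$$
|e_i(T)|\le|e_i(0)|+v_{\max}T+|\Sigma B_T|. \tag{14}
$$

If $a(0)>T^2$, then (13) and (14) bound the mean increment by $-T^2/2+CT$. This is at most $-1$ for large $T$.

Now let $a(0)\le T^2$ and $\varrho(0)>R_1$. Intersect the event of Lemma 6 with $\{\sup_{t\le T}|\Sigma B_t|\le T\}$. For large $T$ the intersection has probability at least $1-2\epsilon$. We claim that on it, if $R_1$ is large, every agent satisfies

$$
|e_i(T)|\le\varrho(0)-k_0T/2+C\epsilon T+|\Sigma B_T|.
$$

If $|e_i(0)|\le\varrho(0)-(v_{\max}+k_0)T$, this follows from (14). For any other agent, $u_i\eta_i+\bar w$ is within $C\epsilon$ of $b(e_i(0))+\bar w$ on $[\epsilon T,T]$. The latter vector points towards the goal and has length between $k_0/2$ and $k_u$. This proves the claim.

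Using (14) off the event, the mean increment of $\varrho+a$ is at most $-k_0T/2+C\epsilon T+C\sqrt T+C$. Choose $\epsilon$ small, then $T$ large, then $R_1$ large. By Foster's supermartingale argument [13], the sequence $q(lT)$ almost surely visits $\mathcal K_0$ infinitely often.

*Step 2: reaching a compact set.* The set $\mathcal K_0$ is not compact, since distances may be close to $d_m$. Change measure on an interval $[0,t_1]$ so that $\Sigma B$ acquires a constant drift of length $v_{\max}+2$. This adds a bounded drift to (7). Under the new measure, the mean of $a(t_1)$ is thus at most a constant $C_1$, independent of $t_1$ and of the initial state in $\mathcal K_0$.

Take $T'$ and $R'$ from Lemma 6 with $\epsilon=1/2$ and $T'^2\ge4C_1$. If $t_1$ and then $R''$ are large, the event

$$
a(t_1)\le T'^2,\qquad R'\le|e_i(t_1)|\le R''\quad\text{for all }i
$$

has probability at least $1/2$ under the new measure. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, its original probability has a positive lower bound on $\mathcal K_0$. Lemma 6 and (14) then show that, for some $R_2$, the state at time $t_1+T'$ lies in

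$$
\mathcal K_1=\{\varrho\le R_2,\ |\alpha_i|+|p_i|\le1\text{ for all }i\}
$$

with probability bounded away from zero on $\mathcal K_0$. By (8), $\mathcal K_1$ is a compact set of safe states.

*Step 3: reaching the goal.* Let $\mathcal O$ be an open neighborhood of $q_*$. For each $q\in\mathcal K_1$, Theorem 2 gives a gust path leading into $\mathcal O$. By Theorem 1, all uniformly nearby paths do the same from all nearby states. These paths have positive probability because $\Sigma$ is invertible.

A finite cover of $\mathcal K_1$, together with Step 2, shows that from any state of $\mathcal K_0$ the set $\mathcal O$ is reached within a fixed time with probability bounded away from zero. Step 1 and the conditional Borel–Cantelli lemma give visits at arbitrarily large times. Apply this to a countable base of neighborhoods. ∎

**Theorem 4.** *There are $\sigma_0,\lambda,C_*>0$, depending only on $w$, $k(\cdot)$ and $k_\omega$, with the following property. Under the assumptions of Section II, let $\Sigma$ be invertible with $\sigma\le\sigma_0$. Then from every safe initial state, almost surely, there are no conflicts after some finite time, and for all $i,j$,*

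$$
|(r_i-r_j)-(g_i-g_j)|+|\theta_i-\theta_j|=O(e^{-\lambda t}), \tag{15}
$$

$$
\limsup_{t\to\infty}\frac1t\int_0^t\left(\tanh^2|e_i|+\theta_i^2\right)ds\le C_*\sigma^2. \tag{16}
$$

*The implied constant in (15) is random.*

*Proof.* In this proof, constants depend only on $w$, $k(\cdot)$ and $k_\omega$. An agent without conflicts has a state $\chi=(e,\theta)\in\mathbb R^3$ satisfying

$$
d\chi=f_0(\chi)\,dt+(\Sigma\,dB,0), \tag{17}
$$

where $f_0$ is smooth and globally Lipschitz, and $f_0(0)=0$. In the coordinates $(e,\alpha)$, its linearization at $0$ is triangular, with eigenvalues $-k_u,-k_u,-k_\omega$. Hence there are an inner product and $\lambda,\delta>0$ such that

$$
\langle f_0(\chi)-f_0(\chi'),\chi-\chi'\rangle\le-2\lambda\|\chi-\chi'\|^2\quad\text{if }\|\chi\|,\|\chi'\|\le2\delta. \tag{18}
$$

Let $L$ be the global Lipschitz constant in this norm.

Put $H=\log\cosh|e|+C_0\alpha^2$ and $Y=\tanh^2|e|+\alpha^2$. The drift of $e$ is $-k(e)\tanh|e|\,e/|e|+O(|\alpha|)$. For large $C_0$ and $\sigma\le1$, (7) and Itô's formula give

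$$
dH\le(-2cY+C\sigma^2)\,dt+dM,\qquad d\langle M\rangle\le C\sigma^2Y\,dt,
$$

where $M$ is a continuous local martingale with $M_0=0$. By the exponential martingale inequality, with probability at least $1/2$ we have $M_t\le\frac12\langle M\rangle_t+\log2$ for all $t$. If $H(0)\le1$ and $\sigma$ is small, then on this event

$$
\int_0^tY\,ds\le C(1+\sigma^2t)\quad\text{for all }t. \tag{19}
$$

The function $Y$ is bounded away from zero on $\{\|\chi\|>\delta\}$. So the time spent in that set up to time $t$ is at most $C_2(1+\sigma^2t)$. Choose $\sigma_0$ so that also $(L+2\lambda)C_2\sigma_0^2\le\lambda$.

Run $N$ copies $\chi_1,\dots,\chi_N$ of (17) with the same $B$, and assume (19) for $\chi_1$. The noise cancels from $\chi_j-\chi_1$. As long as $\|\chi_j-\chi_1\|\le\delta$, (18) and the occupation bound give

$$
\|\chi_j(t)-\chi_1(t)\|\le e^{(L+2\lambda)C_2-\lambda t}\,\|\chi_j(0)-\chi_1(0)\|.
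$$

If the initial state lies in a small enough closed neighborhood $\mathcal O$ of $q_*$, this bound persists for all time and yields $|e_i-e_j|<|g_i-g_j|-d_c$. The copies then never conflict, so they coincide with the true closed loop. This gives (15). Since $|\varphi^0(e)|\le C\tanh|e|$, the bound (19) gives (16).

Let $E$ be the event that all conclusions of the theorem hold. It is invariant under time shifts, and it has probability at least $1/2$ from every state in $\mathcal O$. By Theorem 3 and the strong Markov property, $\mathbb P(E\mid\mathcal F_l)\ge1/2$ for every integer $l$, where $\mathcal F_l$ is the history up to time $l$. These conditional probabilities converge almost surely to the indicator of $E$, by Lévy's zero–one law. Hence $\mathbb P(E)=1$. ∎

The bound (16) also quantifies, for the present protocol, the observation in [7] that agents at their goals point into the wind.

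## IV. Example

We show that the convergence is caused by the gusts. In the following scenario, one agent tries to pass across the wind between two others.

**Theorem 5.** *Let $N=3$, $\Sigma=0$ and $0.9k_u\le w<k_u$. Let $\psi(d)=\psi_*(d-d_m)$ for a fixed admissible profile $\psi_*$, so that $d_c-d_m$ is fixed. For all large $d_m$ there are goals satisfying (2) for which the closed loop has an exponentially stable equilibrium with conflicts and with no agent at its goal.*

*Proof.* Label the agents $0,+,-$. Let $\gamma=31^\circ$ and $n_\pm=(\pm\sin\gamma,\cos\gamma)$. Define $\mu$, $\ell$ and $\rho\in(d_m,d_c)$ by

$$
\mu=\frac{k_u\tanh(3d_c)}{2\cos\gamma},\qquad k_u\tanh\ell=\mu,\qquad|\psi'(\rho)|=\mu.
$$

As $d_m\to\infty$, the ratio $\mu/k_u$ tends to $0.583\ldots$, and both $\ell$ and $\psi''(\rho)$ have positive finite limits. Set

$$
r_0=0,\quad g_0=(0,3d_c),\qquad r_\pm=\rho\,n_\pm,\quad g_\pm=(\rho-\ell)\,n_\pm,
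$$

with all headings zero. Since $2\sin\gamma>1$, for large $d_m$ the goals satisfy (2), and the only conflicts are $\{0,+\}$ and $\{0,-\}$.

The errors have arguments $-90^\circ$, $59^\circ$ and $121^\circ$, while $\gamma_0<26^\circ$. So $k=k_u$ near each of them. We have $p_\pm=\mu n_\pm$ and $p_0=(0,-2\mu\cos\gamma)$, and $b_i+p_i=(w,0)$ for all three agents. Also $|p_i|<k_u$. From $b_i=(w,0)-p_i$ and $w\ge0.9k_u$ one finds $|p_i|/|b_i|<0.75$ for large $d_m$.

Near this state, therefore, $F_i=b_i+p_i$ and the brake is inactive. The state is an equilibrium, and locally

$$
\dot\alpha=-k_\omega\alpha,\qquad\dot r=-\nabla\mathcal E+O(|\alpha|),\qquad\mathcal E=\Psi+k_u\sum_i\log\cosh|e_i|.
$$

The Hessian of $\mathcal E$, evaluated on $v$, is at least

$$
\sum_\pm\left[\frac{k_u}{\cosh^2\ell}\,|v_\pm|^2+\psi''(\rho)\big(n_\pm\cdot(v_\pm-v_0)\big)^2-\frac\mu\rho\,|v_\pm-v_0|^2\right].
$$

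As $d_m\to\infty$, the last term vanishes. The others converge to a positive definite form, because $n_+$ and $n_-$ are linearly independent. For large $d_m$ the linearization is thus block triangular with negative eigenvalues. ∎

For these parameters, an open set of initial states ends in deadlock in a steady wind. By Theorem 4, arbitrarily weak nondegenerate gusts make every one of them converge to the goal formation almost surely.

## V. Conclusions and Future Work

A wind that cancels from all inter-agent distances can still decide whether a team reaches its formation. For the protocol (5), (6), under the assumptions of Section II, the saturated attraction and the heading dynamics turn common translations into arbitrary small motions of the clusters. Contacts then break the clusters apart. Weak nondegenerate common gusts therefore exclude both deadlock and livelock, for any number of agents.

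The analysis gives no bound on the time of the last conflict. It relies on rare excursions far from the goals, and we expect this time to be very long when the noise is weak. The results also do not cover the conflict rule of [7] in its original form, measurement noise, calm air, or mean winds with $w\ge k_u$. These cases remain open, as does the question of whether Theorem 4 holds for gusts of arbitrary strength.

## References

[1] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *Int. J. Robotics Research*, vol. 5, 1986.

[2] D. Panagou, "A distributed feedback motion planning protocol for multiple unicycle agents of different classes," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[3] J. Grover, C. Liu, and K. Sycara, "The before, during, and after of multi-robot deadlock," arXiv:2206.01781.

[4] H. Zhu, B. Brito, and J. Alonso-Mora, "Decentralized probabilistic multi-robot collision avoidance using buffered uncertainty-aware Voronoi cells," arXiv:2201.04012.

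[5] C. Frederick, M. Egerstedt, and H. Zhou, "Collective motion planning for a group of robots using intermittent diffusion," arXiv:1904.02804.

[6] K. Elamvazhuthi, "Noise-induced navigation in non-convex domains and compact manifolds," arXiv:2610.10949.

[7] K. Garg, D. Han, and D. Panagou, "Robust semi-cooperative multi-agent coordination in the presence of stochastic disturbances," arXiv:1709.01586.

[8] P. H. Baxendale, "Statistical equilibrium and two-point motion for a stochastic flow of diffeomorphisms," in *Spatial Stochastic Processes*, Birkhäuser, 1991.

[9] F. Flandoli, B. Gess, and M. Scheutzow, "Synchronization by noise," *Probability Theory and Related Fields*, vol. 168, 2017.

[10] A. Becker and T. Bretl, "Approximate steering of a unicycle under bounded model perturbation using ensemble control," *IEEE Trans. Robotics*, vol. 28, 2012.

[11] S. Shahrokhi, A. Mahadev, and A. T. Becker, "Algorithms for shaping a particle swarm with a shared control input using boundary interaction," arXiv:1609.01830.

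[12] V. Jurdjevic and I. Kupka, "Control systems subordinated to a group action: Accessibility," *J. Differential Equations*, vol. 39, 1981.

[13] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, Springer, 1993.
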